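# A Short Proof of the Regret Bound for Error-Correcting Tournaments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Beygelzimer, Langford and Ravikumar on $k$-elimination tournaments with $n$ players. Their logarithmic bound rests on a continuous relaxation, a Chernoff bound, and a computer check for $n\le 2^{62}$. We replace all three by one weight function, which leaves one player in each pool uncounted and so incurs no rounding error. The proof can be checked by hand and holds for every $n$.

## 1 Introduction

An adversary can spoil a knockout tournament by fixing a single game. The error-correcting tournaments of Beygelzimer, Langford and Ravikumar [1] make her pay $k$ times over, by running $k$ knockouts in a pipeline and holding a playoff among their champions. The hard part of the analysis is to show that the pipeline empties quickly. This note gives a direct argument.

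**Previous Approaches** The proof in [1] estimates the depth by allowing fractional players and applying a Chernoff bound. A program then checks the estimate against the real process, which is the source of the hypothesis $n\le 2^{62}$. A later version [2], stated for classification, keeps that hypothesis.

Depth bounds of the forms $n/2+2k$ and $O(k+\log n)$ go back to the fault-tolerant comparator networks of Denejko, Diks, Pelc and Piotrów [5], and the term $n/(2k)$ below already appears in [2]. Cooper and Ellis [4] control rounding in a related halving process through discrepancy estimates.

We borrow two standard ideas. One is to certify fault tolerance by disjoint paths. The other is to weight candidates by the number of answers against them, as in Berlekamp's work on coding with feedback [3]. Our calculation follows the mistake bound for Littlestone and Warmuth's weighted majority algorithm [6].

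**The Problem** There are $n\ge2$ players, whose skills $s_1,\dots,s_n\in[0,1]$ are hidden from an algorithm $B$. The algorithm schedules rounds of games and eventually names a winner $w$. An adversary $A$ picks the skills and all outcomes, paying $(s_p-s_q)^+$ whenever $p$ loses to $q$. Here $x^+=\max\{x,0\}$.

For the resulting tournament $T$, let $\ell_A(T)$ be her total payment, let $\ell_B(T)=\max_p s_p-s_w$, and let $d(T)$ be the number of rounds. The *regret ratio* is
$$\rho(B)=\max_A\frac{\ell_B(T)\,d(T)}{\ell_A(T)},$$
with $0/0$ read as $0$.

**A Simple Weight that Does Not Work** It is tempting to give weight $\beta^{i-1}$ to each player currently in the $i$-th knockout, and to argue that half of them move on in every round. Byes spoil this: out of three players, only one moves. Our remedy is to count only $x-1$ of the $x$ players present, since $\lfloor x/2\rfloor\ge (x-1)/2$ always holds.

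**Summary of Results** Theorem 2 gives both parts of the main theorem of [1]. Part 1 has $n/(2k)$ in place of $n/k$, and Part 2 has no upper limit on $n$.

The shape of the playoff tree is left open in [1], whose depth bound yields the constant $4$ of Part 2 only when $k$ is a power of two. We prove that constant for every $k$ in the stated range when the tree is balanced. Section 4 shows that it can fail for an unbalanced tree.

## 2 Single Elimination

A *chain* from $p_0$ to $p_m$ is a sequence of $m\ge0$ distinct games in which $p_0$ loses to $p_1$, then $p_1$ loses to $p_2$, and so on.

**Lemma 1.** (Chains) *A chain from $p$ to $q$ costs the adversary at least $s_p-s_q$. A single-elimination tournament contains a chain from any player to its champion.*

**Proof:** The cost is at least $\sum_j(s_{p_{j-1}}-s_{p_j})$, which telescopes. For the second claim, pass repeatedly from a player to the one who eliminated it. The games get later at each step, so this ends at the champion. ∎

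## 3 Multiple Elimination

**Algorithm Description** The *$k$-elimination algorithm* of [1] has two phases.

The first phase uses *pools* $1,\dots,k$, with all players starting in pool 1. In each round, a pool holding $x$ players plays $\lfloor x/2\rfloor$ disjoint games, paired in any way. The losers move to the next pool, or leave if they were in pool $k$. When the first nonempty pool holds exactly two players, their game is its *final*, and both move on. Thus the games of pool $i$ form a single-elimination tournament $T_i$ on all $n$ players, whose *champion* is the winner of the final.

The second phase places the $k$ champions at the leaves of a binary tree $F$ of height $\lceil\log_2k\rceil$. Let $c_Q$ be the number of leaves of a subtree $Q$. At each internal node, the winners of the two subtrees play a match of repeated games, in which the entrant from $Q$ is eliminated on its $c_Q$-th loss. Rounds are counted as in [1, Lemma 4]: each leaf is a separate entrant, even if champions repeat, and matches in disjoint subtrees run concurrently. We call $F$ *balanced* if every node splits its leaves as evenly as possible.

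Write $d_1$ and $d_2$ for the depths of the two phases, and put $\lceil k\rceil_2=2^{\lceil\log_2k\rceil}$.

**Analysis** We first reduce the regret ratio to the depth.

**Theorem 1.** (Robustness) *Every $k$-elimination tournament satisfies $\ell_A(T)\ge k\,\ell_B(T)$.*

**Proof:** Fix a best player, and in each $T_i$ take a chain from it to the champion. We extend these chains through $F$ so that the $c_Q$ chains belonging to a subtree $Q$ end at the winner of $Q$. When that entrant is eliminated, it has lost $c_Q$ games to its opponent, so we append one of these games to each of its chains. We finish with $k$ chains from the best player to $w$, no two sharing a game. By Lemma 1, each costs at least $\ell_B(T)$. ∎

**Theorem 2.** (Main Theorem) *Let $B$ be a $k$-elimination algorithm on $n\ge2$ players.*

**Part 1.** *For every $k\ge1$,*
$$\rho(B)\le 3+\frac{\lceil k\rceil_2}{k}+\frac{n}{2k}.$$

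**Part 2.** *Suppose $k\le 6\ln n$, which holds whenever $k\le4\log_2n$. If $F$ is balanced, then*
$$\rho(B)\le 4+\frac{2\ln n}{k}+2\sqrt{\frac{\ln n}{k}}.$$
*For any other $F$, the same holds with $3+\lceil k\rceil_2/k$ in place of $4$.*

**Proof:** Theorem 1 bounds $\rho(B)$ by the largest value of $(d_1+d_2)/k$. Apply Lemmas 3 and 4 below for Part 1, and Lemmas 2 and 4 for Part 2. ∎

Let $N_i(t)$ be the number of players in pools $1,\dots,i$ after $t$ rounds, with $N_0(t)=0$. For $i\ge1$, the rules give $N_i(0)=n$ and
$$N_i(t+1)=\begin{cases}0&\text{if } N_{i-1}(t)=0\text{ and }N_i(t)=2,\\[2pt] \left\lceil \dfrac{N_{i-1}(t)+N_i(t)}{2}\right\rceil&\text{otherwise.}\end{cases}\tag{1}$$
A value of at least 3 stays at least 2, and the value 2 can drop only to 0. Hence $N_i(t)$ is never 1. In particular, the first nonempty pool always holds at least two players.

**Lemma 2.** (First Phase, Logarithmic Bound) *Let $L=\ln n$. For all $k\ge1$ and $0<\beta\le1/3$,*
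$$d_1\le 1+\frac{L+(k-1)\ln(1/\beta)}{\ln\frac{2}{1+\beta}}.\tag{2}$$
*Consequently, $d_1\le 2k+2L+2\sqrt{kL}$ when $k\le6L$.*

**Proof:** With $x_i$ players in pool $i$, define the weight
$$\Phi=\sum_{i=1}^k\beta^{i-1}(x_i-1)^+.$$
We claim that each round multiplies $\Phi$ by at most $\gamma=(1+\beta)/2$.

Count every player who leaves pool $i$ at the full weight $\beta^i$. This can only overestimate the new $\Phi$, because $(u+v-1)^+\le(u-1)^++v$ when $u$ players stay in a pool and $v$ arrive. We can therefore treat the $x\ge1$ players of each nonempty pool $i$ separately. In units of $\beta^{i-1}$, their weight before the round is $x-1$.

- If they do not play a final, then $g=\lfloor x/2\rfloor\ge(x-1)/2$ of them move. Their weight becomes $x-1-g+\beta g\le\gamma(x-1)$.
- If they play a final, their weight goes from $1$ to $2\beta$, and $2\beta\le\gamma$ because $\beta\le1/3$.

This proves the claim. Initially $\Phi<n$. While the phase lasts, some pool holds at least two players, so $\Phi\ge\beta^{k-1}$. The phase therefore ends, and $\beta^{k-1}\le n\gamma^{d_1-1}$, which is (2).

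For the consequence, we use two values of $\beta$. If $k\le L$, take $\beta=1/5$. Since $\ln(5/3)>1/2$ and $\ln5<2$,
$$d_1\le 2L+4k\le 2k+2L+2\sqrt{kL}.$$
If $L\le k\le6L$, take $\beta=1/3$. Since $1/\ln(3/2)<2.5$ and $\ln3/\ln(3/2)<2.72$, we get $d_1\le2.5L+2.72k$. With $r=\sqrt{k/L}\in[1,2.5]$, this gives
$$d_1-\bigl(2k+2L+2\sqrt{kL}\bigr)\le L\,(0.72r^2-2r+0.5)=L\,(r-2.5)(0.72r-0.2)\le0.\qquad∎$$

**Lemma 3.** (First Phase, Linear Bound) *For all $k\ge1$, we have $d_1\le\lceil n/2\rceil+2(k-1)$.*

**Proof:** We show by induction on $t$ that $N_i(t)\le2z^+$, where $z=\lceil n/2\rceil+2(i-1)-t$. This is clear if $t=0$ or $i=0$. For the step, apply (1). If $z\ge2$, then $N_i(t+1)\le(z-2)+z=2(z-1)$. If $z\le1$, then $N_{i-1}(t)=0$ and $N_i(t)\in\{0,2\}$, so $N_i(t+1)=0$. The lemma is the case $i=k$, $z=0$. ∎

**Lemma 4.** (Second Phase) *We have $d_2\le k+\lceil k\rceil_2$. If $F$ is balanced, then $d_2\le2k$.*

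**Proof:** The match at the root of a subtree $Q$ takes at most $c_Q-1$ games, so it suffices to sum $c_Q-1$ along a path down from the root of $F$. A node at distance $j$ from the root has at most $\lceil k\rceil_2/2^j$ leaves. The sum is thus at most $k+\sum_{j\ge1}\lceil k\rceil_2/2^j=k+\lceil k\rceil_2$. If $F$ is balanced, each term is at most half the previous one, since $\lceil c/2\rceil-1\le(c-1)/2$. The sum is then at most $2(k-1)$. ∎

This completes the proof of Theorem 2.

*Remark.* To keep a repeated champion from playing two matches at once, one can build $F$ level by level. At each level, first pair entrants that are the same player, which needs no games, and then pair the rest, who are distinct. Level $j$ takes fewer than $\min\{2^j,k\}$ rounds, so Theorem 1 and the bound $d_2\le k+\lceil k\rceil_2$ still hold.

## 4 Lower Bound

This section is not needed for the proof. It explains the two hypotheses of Part 2.

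**Lemma 5.** *If $n\ge5k$, then $\rho(B)\ge5/2+D/k$, where $D$ is the largest sum of $c_Q-1$ along a path down from the root of $F$.*

**Proof:** We claim that $N_i(t)\ge5i-2t$. This is clear if $t=0$ or $i=0$. A final lowers $N_i$ by exactly 2. In any other round, (1) and induction give $N_i(t+1)\ge\lceil5i-2t-5/2\rceil=5i-2(t+1)$. Hence $d_1\ge5k/2$.

Give player $n$ skill 1 and all others skill 0. Let player $n$ lose every game it plays, and let player $i$ win $T_i$. The adversary pays $k$, and the algorithm's loss is 1. All games in the second phase are free, so she can make every match run to full length, giving $d_2=D$. ∎

Take $n=2^{33}$ and $k=129\le4\log_2n$. Let $F$ join a single leaf to a perfect tree with 128 leaves, a shape allowed in [1, Lemma 4]. Then $D=128+127+63+\dots+1=375$, so $\rho(B)>5.4$. The displayed bound of Part 2 is below $5.2$. Thus the constant 4 cannot hold for all trees.

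Next, take $k$ a power of two, $n=5k$, and $F$ balanced. Then $D=2k-2-\log_2k$, so $\rho(B)\ge4.5-o(1)$ as $k\to\infty$, while the bound of Part 2 tends to 4. Thus some restriction on $k$ is needed.

## 5 Conclusion

The regret bound follows from $k$ disjoint chains and a weight that shrinks by a fixed factor in every round. Since (2) has no restriction on $n$ or $k$, the proof also shows that the balanced $k$-elimination tournament always has depth at most $4.72k+2.5\ln n$, and hence regret ratio at most $4.72+2.5(\ln n)/k$.
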